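\documentclass[10pt,a4paper]{article}

\usepackage{microtype}
\usepackage{booktabs}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dev}{\operatorname{dev}}

\begin{document}

\title{The Price of Monotonicity for Indivisible Shapley Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $n$ players share equally valuable indivisible objects, each owned jointly by some of them, the Shapley value can be rounded with an error below one. The rounding suffers from the Alabama paradox: a player may receive fewer objects after a new object is added. We prove that every rule that avoids this paradox misses the Shapley value by $2^{\Omega(n/\log^2 n)}$ objects in the worst case. The same bound holds in expectation for lotteries over such rules, while a classical rule has error below $2^{n-1}$. Each half of the requirement is much cheaper. The indivisible Shapley value of Czarnecki et al.\ never hurts an owner of the new object, and the best error of a deterministic rule that never hurts the other players is $\Theta(n)$. For non-negative convex integer games with at least four players, we show that if adding another such game never hurts anyone, then the worst-case error of a deterministic rule is linear in the number of objects.
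\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ players must share some indivisible objects of equal value, and that each object belongs jointly to a known subset of them. The Shapley value gives every player an equal fraction of each object it owns. Czarnecki, Korniak, Skibski and Skowron~\cite{CKSS} defined the \emph{indivisible Shapley value}, which rounds these shares up or down and stays in the core. It does so in all convex integer games. They applied it to apportionment, and they suggested studying randomized rules and concepts from social choice in their model.

A basic concept of this kind is the Alabama paradox, in which there is more to divide and yet somebody gets less. To see it here, take one object owned by players $1$, $2$ and $3$, and suppose that player~$1$ receives it. Now a second object appears, owned by $2$ and $3$. The Shapley value becomes $(1/3,5/6,5/6)$, and its indivisible version becomes $(0,1,1)$. Player~$1$ loses its object because of an event in which it took no part.

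In classical apportionment, the paradox costs nothing to remove. The quota method of Balinski and Young~\cite{BY75} avoids it and keeps every party within one seat of its exact share. A lottery can do the same while being exactly proportional in expectation~\cite{GPP}. The Shapley value itself is free of the paradox, so one may hope for a similar way of rounding it.

We show that there is none, even with an error polynomial in $n$. Every rule that avoids the paradox misses the Shapley value of some player by $2^{\Omega(n/\log^2 n)}$ objects in some game (Theorem~\ref{thm:main}). The rule may have unlimited computing power, and it may give objects to players who do not own them. It may also be drawn at random from the paradox-free rules, in which case the bound holds for the expected error in a fixed game.

We then consider non-negative convex integer games, and require that adding one such game to another hurts nobody. With four or more players, the error of a deterministic rule has no bound in terms of $n$ at all. There are arbitrarily large games in which a player entitled to a third of the objects receives less than a quarter (Theorem~\ref{thm:convex}).

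Finally, we examine where the large error comes from. It is free to protect the owners of a new object, and the indivisible Shapley value already does so. Protecting the other players costs $\Theta(n)$. The nearly exponential error appears only when both groups are protected. Table~\ref{tab:results} collects these results.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
What is added & Who must not lose & Best worst-case error & Where\\
\midrule
an object & its owners & below $1$ in every game & Theorem~\ref{thm:owner}\\
an object & the other players & between $(n-1)/4$ and $n-1$ & Theorem~\ref{thm:outsider}\\
an object & everybody & between $2^{\Omega(n/\log^2 n)}$ and $2^{n-1}$ & Theorem~\ref{thm:main}, Prop.~\ref{prop:rotation}\\
a convex game & everybody & unbounded for $n\ge4$ & Theorem~\ref{thm:convex}\\
\bottomrule
\end{tabular}
\caption{Distance from the Shapley value for deterministic rules. The first three rows concern jointly owned objects. The last concerns non-negative convex integer games.}
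\label{tab:results}
\end{table}

\textbf{Related Work}
The model and the indivisible Shapley value come from~\cite{CKSS}, which treats one game at a time. Monotonicity of real-valued solutions was studied by Young~\cite{Young}. In apportionment, quota is incompatible with population monotonicity, but divisor methods avoid both the population paradox and the Alabama paradox; see~\cite{BY82}. Webster's method, for instance, does so with error $O(n)$.

In fair division, the absence of the Alabama paradox is called resource monotonicity. Suksompong and Teh~\cite{ST} proved that maximum weighted Nash welfare, with suitable tie-breaking, has this property under binary valuations. Kawase, Mahara, Suksompong and Sumita~\cite{KMSS} recently showed that, under additive valuations, it is incompatible with the combination of Pareto optimality and envy-freeness up to any fixed number of goods. Their proof uses goods of different values. Our objects all have the same value, and our benchmark is the Shapley value.

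Jointly owned objects are also the subject of the carpool problem of Fagin and Williams~\cite{FW}, where an object is a ride and its owners are the possible drivers. Naor~\cite{Naor} identified the fair share in that problem as a Shapley value. When rides are assigned as they arrive, the greedy algorithm has error $O(n)$~\cite{Ajtai,Coppersmith}. For two-person rides, the optimal dependence on the number of rides was recently determined for deterministic~\cite{BPSS} and randomized~\cite{Lei} algorithms. These guarantees allow the totals to depend on the order of arrival. Our main theorem shows that no polynomial bound is possible for general rides without this dependence.

Our main proof uses Shearer's inequality~\cite{Shearer}, in the form applied to read-$k$ families by Gavinsky, Lovett, Saks and Srinivasan~\cite{GLSS}; see also Finner~\cite{Finner}. The result for convex games uses Sperner's lemma~\cite{Sperner}.

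\section{Preliminaries}\label{sec:prelim}

We fix the set of players $N=\{1,\dots,n\}$, where $n\ge3$. We write $\mathbb{N}=\{0,1,\dots\}$, and $e_i$ for the $i$-th unit vector. Vectors are compared coordinatewise, and logarithms are natural.

A \emph{game} is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. For a non-empty coalition $S$, the \emph{unanimity game} $u_S$ equals $1$ on the supersets of $S$ and $0$ elsewhere. Each game has a unique expansion $v=\sum_{S\ne\emptyset}\Delta_v(S)u_S$, whose coefficients are the \emph{Harsanyi dividends}. The \emph{Shapley value}~\cite{Shapley} is
\[ SV_i(v)=\sum_{S\ni i}\frac{\Delta_v(S)}{|S|}. \]
A game is \emph{convex} if $v(R\cup\{i,j\})-v(R\cup\{i\})-v(R\cup\{j\})+v(R)\ge0$ for all $i\ne j$ and $R\subseteq N\setminus\{i,j\}$. Its \emph{core} consists of the vectors that sum to $v(N)$ and give each coalition $S$ at least $v(S)$.

Let $\cC$ be the class of convex games with values in $\mathbb{N}$. Let $\cP\subseteq\cC$ be the class of \emph{positive integer games}, those with all dividends in $\mathbb{N}$. We read $v\in\cP$ as a collection of $v(N)$ objects, of which $\Delta_v(S)$ have the \emph{owner set} $S$. Thus $v+u_S$ is the game $v$ with one more object. An integer vector is in the core of $v\in\cP$ exactly when it lists the bundle sizes of an \emph{allocation} that gives each object to one of its owners~\cite[Appendix~C]{CKSS}.

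An integer vector $x$ satisfies \emph{quota} if $|x_i-SV_i(v)|<1$ for all $i$. Order the players by decreasing remainder $SV_i(v)-\lfloor SV_i(v)\rfloor$, with ties broken in favor of the smaller index. For $v\in\cC$, the \emph{indivisible Shapley value} is the lexicographically largest vector, in this order, among the integer core vectors that satisfy quota~\cite[Theorem~4.3 and Appendix~A]{CKSS}.

\section{Monotone Rules}\label{sec:rules}

A \emph{rule} on $\cP$ or $\cC$ assigns to each game $v$ of the class a vector $\varphi(v)\in\mathbb{N}^N$ with sum $v(N)$. We do not require this vector to be in the core. The \emph{deviation} of $\varphi$ at $v$ is
\[ \dev(\varphi,v)=\max_{i\in N}|\varphi_i(v)-SV_i(v)|, \]
and the deviation of $\varphi$ is the supremum over all games in the class.

A \emph{lottery} is a randomly chosen rule. Its deviation at $v$ is $\E[\dev(\varphi,v)]$, and it is \emph{unbiased} if $\E[\varphi(v)]=SV(v)$ for all $v$. As in~\cite{GPP}, a lottery satisfies an axiom if the chosen rule always does. Every rule is a degenerate lottery.

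We consider the following axioms on $\cP$. Each is required for all $v\in\cP$ and all non-empty $S\subseteq N$.
\begin{description}[itemsep=1pt,parsep=1pt,topsep=3pt]
\item[Object Monotonicity:] $\varphi_i(v+u_S)\ge\varphi_i(v)$ for every $i\in N$.
\item[Owner Monotonicity:] $\varphi_i(v+u_S)\ge\varphi_i(v)$ for every $i\in S$.
\item[Outsider Monotonicity:] $\varphi_i(v+u_S)\ge\varphi_i(v)$ for every $i\notin S$.
\item[Independence:] $\varphi_i(v+u_S)=\varphi_i(v)$ for every $i\notin S$.
\end{description}
Object Monotonicity rules out the Alabama paradox, and the next two axioms are its two halves. Independence strengthens Outsider Monotonicity; it is Young's marginality~\cite{Young} restricted to $\cP$. The Shapley value has all four properties.

Under Object Monotonicity, $\varphi(v+u_S)-\varphi(v)$ is a non-negative integer vector with sum one, so it equals $e_a$ for some player $a$. We call $a$ the \emph{winner} of $S$ at $v$. The winner need not belong to $S$.

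\begin{example}\label{ex:rotation}
\emph{(Rotation)} For each coalition $S$, fix a cyclic order of its members and a starting member. Deal the objects with owner set $S$ around this cycle. Keeping a separate account for each subset in this way goes back to Fagin and Williams~\cite{FW}. In the \emph{rotation lottery}, the starting members are chosen independently and uniformly.
\hfill$\lrcorner$
\end{example}

\begin{proposition}\label{prop:rotation}
Every rotation rule selects from the core, satisfies Object Monotonicity and Independence, and has deviation below $2^{n-1}$. The rotation lottery is unbiased, and its deviation at a game with at most $m$ objects is at most $\sqrt{m\log(2n)/2}$.
\end{proposition}

Rotation looks wasteful, since a player who is unlucky in one coalition is never compensated in another. The next section shows how little compensation is possible.

\section{Monotone Rules for Positive Games}\label{sec:positive}

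We fix a large family $\cD$ of coalitions with small pairwise intersections, and add to a base game one object for each set in a random subfamily of $\cD$. We will show that every $S\in\cD$ has a member who wins $S$ too rarely, and that these shortfalls accumulate. All proofs are in the appendix.

\subsection{Games in which Outsiders Are Rarely Affected}

For $\cA\subseteq\cD$, let $u_\cA=\sum_{S\in\cA}u_S$ and $\cA_j=\{S\in\cA:j\in S\}$. Given a rule $\varphi$ and a base game $z\in\cP$, call $\cA$ \emph{exceptional} if
\[ \varphi_j(z+u_\cA)\ne\varphi_j(z+u_{\cA_j})\quad\text{for some }j\in N. \]
Under Independence, no family is exceptional. Under Outsider Monotonicity, a player may gain from objects it does not own. However, such objects never take the gain back and they do not change its Shapley value. Hence a rule with small deviation can grant such gains only rarely.

To use this for all players at once, we take a positive integer $L$ and the random base game
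\begin{equation}\label{eq:base}
z=\sum_{j\in N}t_j\,u_{\cD\setminus\cD_j},\qquad t_1,\dots,t_n\text{ independent and uniform in }\{0,\dots,L-1\}.
\end{equation}

\begin{lemma}\label{lem:base}
Let $\varphi$ be a lottery that satisfies Outsider Monotonicity. Suppose its deviation is at most $K$ at every game with at most $nL|\cD|$ objects, all with owner sets in $\cD$. Draw $z$ as in~\eqref{eq:base}, independently of $\varphi$. Then each $\cA\subseteq\cD$ is exceptional with probability at most $2nK/L$.
\end{lemma}

\subsection{Sparse Families of Owner Sets}

Call $\cD$ \emph{sparse} if all its sets have the same size $k\ge2$ and any two of them share at most $k/(8\log(2k))$ players. Such families can be very large, by the standard greedy construction of codes.

\begin{lemma}\label{lem:sparse}
There is a constant $c>0$ such that, for all sufficiently large $n$, some sparse family has at least $2^{cn/\log^2n}$ sets.
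\end{lemma}

Fix $S\in\cD$, and ignore exceptional families for a moment. Whether $j\in S$ wins $S$ depends only on which of the other objects owned by $j$ are present. So the $k$ members of $S$ must select a single winner, although each random bit is seen by only a few of them. The next lemma says that they cannot do so with roughly equal chances.

\begin{lemma}\label{lem:overlap}
Let $(Y_t)$ be finitely many independent uniform bits, and let $k\ge2$. For $j=1,\dots,k$, let $B_j$ be an event determined by $(Y_t)_{t\in I_j}$. Suppose that every index lies in at most $k/(8\log(2k))$ of the sets $I_j$, and that $\Prob(B_j)\ge1/(2k)$ for all $j$. Then $\Prob(B_j\cap B_l)\ge1/(16k^2)$ for some $j\ne l$.
\end{lemma}

Thus some member of $S$ wins with probability well below its share $1/k$. The error of this member is then correlated with the presence of $S$. Different objects are present independently, and a function that is correlated with many independent bits must be large. This gives the following bound.

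\begin{lemma}\label{lem:cube}
Let $\cD$ be a sparse family of $M$ sets of size $k$. Let $\varphi$ be a rule that satisfies Object Monotonicity, and let $z\in\cP$. If a uniformly random $\cA\subseteq\cD$ is exceptional with probability less than $1/(32k^2)$, then
\[ \E_\cA\big[\dev(\varphi,z+u_\cA)\big]\ge\frac{\sqrt M}{40n^2}. \]
\end{lemma}

Combining Lemmas~\ref{lem:base}, \ref{lem:sparse} and~\ref{lem:cube}, we obtain our main result.

\begin{theorem}\label{thm:main}
Every rule or lottery on $\cP$ that satisfies Object Monotonicity has deviation $2^{\Omega(n/\log^2n)}$. More precisely, there is a constant $c>0$ such that, for all sufficiently large $n$, every such lottery and every integer $1\le m\le2^{cn/\log^2n}$:
\begin{enumerate}[label=(\alph*),itemsep=1pt,parsep=1pt,topsep=3pt]
\item the deviation is at least $m^{1/3}/(400n^3)$ at some game with at most $m$ objects;
\item if the lottery also satisfies Independence, the deviation is at least $\sqrt m/(40n^2)$ at some game with at most $m$ objects.
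\end{enumerate}
\end{theorem}

Part~(b) matches Proposition~\ref{prop:rotation} up to a factor polynomial in $n$. In this range of $m$, the rotation lottery is therefore optimal up to such a factor among lotteries that satisfy both axioms.

Part~(b) also applies to carpools. Suppose that an online algorithm gives each arriving object to one of its owners. Suppose too that, for each choice of its random bits, the players' totals do not depend on the order of arrival. These totals define a lottery that satisfies Object Monotonicity and Independence. Hence the worst-case expected error of the algorithm is $2^{\Omega(n/\log^2n)}$, compared with $O(n)$ for the greedy algorithm.

\section{Monotone Rules for Convex Integer Games}\label{sec:convex}

On $\cP$, Object Monotonicity says that adding any game of the class hurts nobody. We now impose the same requirement on $\cC$. One may think of the added game as a new joint project.
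\begin{description}[topsep=3pt]
\item[Project Monotonicity:] $\varphi(v+w)\ge\varphi(v)$ for all $v,w\in\cC$.
\end{description}
All marginal contributions in a game $w\in\cC$ are non-negative. So the axiom follows from Young's strong monotonicity~\cite{Young}, which forbids a player's payoff to fall when none of its marginal contributions falls. In particular, the Shapley value satisfies it.

Let $n\ge4$ and $Q=\{1,2,3,4\}$, and let $T_l=Q\setminus\{l\}$ for $l\in Q$. The sum of any three of the games $u_{T_l}$ exceeds $u_Q$ by a game in $\cC$. Hence the winner of $Q$ must gain from any three of the four triples, which has the following consequence.

\begin{lemma}\label{lem:rainbow}
If a rule on $\cC$ satisfies Project Monotonicity, then there is no game at which $T_1,T_2,T_3,T_4$ have four different winners.
\end{lemma}

On the other hand, the Shapley values of the four games $u_{T_l}$ are linearly independent. Using Sperner's lemma, we show that a monotone rule can follow them closely only if it has four different winners somewhere.

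\begin{theorem}\label{thm:convex}
Let $n\ge4$, and let $\varphi$ be a rule on $\cC$ that satisfies Project Monotonicity. For every integer $q\ge1$, there are a game $v\in\cP$ with $v(N)=4q+1$ and a player $i$ such that
\[ SV_i(v)=v(N)/3\qquad\text{and}\qquad\varphi_i(v)<v(N)/4. \]
For $n=3$, some rule on $\cC$ satisfies Project Monotonicity and has deviation below $2$.
\end{theorem}

\section{Owners and Outsiders}\label{sec:halves}

We return to $\cP$ and consider the two halves of Object Monotonicity separately. In the example from the introduction, the player who lost was an outsider. For the indivisible Shapley value, this is always the case.

\begin{theorem}\label{thm:owner}
On $\cP$, the indivisible Shapley value satisfies Owner Monotonicity.
\end{theorem}

To protect outsiders instead, we first hand every object to its owner with the smallest index. Player $i$ then owes each player $j>i$ the amount
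\[ f_{ij}(v)=\sum_{S:\ \min S=i,\ j\in S}\frac{\Delta_v(S)}{|S|}. \]
Paying these debts exactly would give the Shapley value. Rounding each debt down gives the rule
\begin{equation}\label{eq:debts}
\psi_i(v)=\sum_{S:\ \min S=i}\Delta_v(S)-\sum_{j>i}\lfloor f_{ij}(v)\rfloor+\sum_{j<i}\lfloor f_{ji}(v)\rfloor.
\end{equation}

\begin{theorem}\label{thm:outsider}
On $\cP$, the rule $\psi$ selects from the core, satisfies Independence, and has deviation at most $n-1$. Every rule on $\cP$ that satisfies Outsider Monotonicity has deviation at least $(n-1)/4$.
\end{theorem}

Under $\psi$, one new object can push several debts of the same owner past an integer, so that owner may lose. Theorem~\ref{thm:main} shows that this defect cannot be repaired at polynomial cost.

\section{Conclusions}

The Shapley value is monotone, and in each positive integer game it can be rounded with an error below one. We proved that rounding it monotonically across these games requires a nearly exponential error, even for lotteries. On non-negative convex integer games with at least four players, no deterministic rule with bounded error satisfies Project Monotonicity. These results support the indivisible Shapley value. On positive integer games it never hurts an owner of a new object, and by quota an outsider loses at most one object.

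Our bound for positive games is asymptotic and says nothing for small $n$. It also leaves a gap: we do not know whether the optimal deviation is $2^{\Theta(n)}$. It would also be interesting to find the price of monotonicity when players, rather than objects, are added, as in the work of Sprumont~\cite{Sprumont}.

\clearpage
\appendix
\section*{Appendix}

\section{Supplementary Materials for Section~\ref{sec:rules}}

\begin{proof}[Proof of Proposition~\ref{prop:rotation}]
A rotation rule gives each object to an owner, so it selects from the core. A new object goes to the next member of its cycle and nothing else changes, so both axioms hold.

For $i\in S$, let $\xi_{S,i}$ be the number of objects with owner set $S$ that $i$ receives, minus $\Delta_v(S)/|S|$. That number is the floor or the ceiling of $\Delta_v(S)/|S|$, so $|\xi_{S,i}|\le1-1/n$. The error of player $i$ is $\xi_i=\sum_{S\ni i}\xi_{S,i}$, a sum of $2^{n-1}$ terms. This gives the first bound.

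In the lottery, the terms of $\xi_i$ are independent, and they have mean zero by cyclic symmetry. Each lies in an interval of length one, and at most $m$ of them are not identically zero. Hoeffding's lemma gives $\E\exp(\pm\lambda\xi_i)\le\exp(\lambda^2m/8)$ for $\lambda>0$. By Jensen's inequality,
\[ \E\max_i|\xi_i|\le\frac{\log(2n)}{\lambda}+\frac{\lambda m}{8}. \]
Optimizing $\lambda$ gives $\sqrt{m\log(2n)/2}$.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:positive}}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Fix $\cA$, a player $j$, and the values $t_l$ for $l\ne j$. For $s=0,\dots,L$, let
\[ v_s=s\,u_{\cD\setminus\cD_j}+\sum_{l\ne j}t_l\,u_{\cD\setminus\cD_l}+u_{\cA_j}. \]
In $v_s$, each set of $\cD$ has dividend at most $(n-1)L+1\le nL$, and all other dividends are zero. So the deviation at $v_s$ is at most $K$. Since $SV_j(v_L)=SV_j(v_0)$, we get
\[ \E\big[\varphi_j(v_L)-\varphi_j(v_0)\big]\le2K. \]

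Suppose that $t_j=s$. Then $z+u_{\cA_j}=v_s$. We can pass from $v_s$ to $z+u_\cA$, and from there to $v_{s+1}$, by adding objects that $j$ does not own. Hence
\[ \varphi_j(v_s)\le\varphi_j(z+u_\cA)\le\varphi_j(v_{s+1}). \]
Payoffs are integers, so the indicator of $\varphi_j(z+u_\cA)\ne\varphi_j(z+u_{\cA_j})$ is at most $\varphi_j(v_{s+1})-\varphi_j(v_s)$. Averaging over $s\in\{0,\dots,L-1\}$ gives a telescoping sum, so this event has probability at most $2K/L$. We finish by averaging over the other $t_l$ and taking a union bound over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $q=\lceil32\log(2n)\rceil$ and $k=\lfloor n/q\rfloor$, with $n$ large enough that $k\ge2$. Put $r=k/(8\log(2k))$. Then $4k/q\le r<k$.

Choose $k$ disjoint blocks of $q$ players, and consider the coalitions that consist of one player from each block. The number $X$ of players that a uniformly random such coalition shares with a fixed one is binomial with parameters $k$ and $1/q$. Therefore
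\[ \Prob(X>r)\le2^{-r}\,\E[2^X]=2^{-r}(1+1/q)^k\le16^{-k/q}\exp(k/q)\le4^{-k/q}. \]
Pick such coalitions one at a time, and after each pick discard all those that share more than $r$ players with it. Each pick discards at most a $4^{-k/q}$ fraction of the original collection. So we obtain a sparse family of at least $4^{k/q}$ sets, and $k/q=\Theta(n/\log^2n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Put $r=k/(8\log(2k))$. Let $H_j$ denote entropy under the distribution conditioned on $B_j$. For a set $J$ of indices, write $Y_J=(Y_t)_{t\in J}$ and
\[ h_j(J)=|J|\log2-H_j(Y_J). \]
This is the Kullback--Leibler divergence of the law of $Y_J$ given $B_j$ from the uniform law.

We begin with Shearer's argument. Fix $j$, order the indices, and let $a_t=\log2-H_j(Y_t\mid(Y_s)_{s<t})\ge0$. The conditioned distribution is uniform on $B_j$, so the chain rule gives
\[ \sum_ta_t=\log\frac1{\Prob(B_j)}\le\log(2k). \]
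Conditioning on fewer variables does not decrease entropy, so the chain rule also gives $h_j(J)\le\sum_{t\in J}a_t$ for every $J$. Each index lies in at most $\max\{r-1,0\}\le r(k-1)/k$ of the sets $I_j\cap I_l$ with $l\ne j$. Hence
\[ \sum_{l\ne j}h_j(I_j\cap I_l)\le\frac{r(k-1)}k\log(2k)=\frac{k-1}8. \]
Summing over $j$, we find two indices $j\ne l$ such that $J=I_j\cap I_l$ satisfies $h_j(J)+h_l(J)\le1/4$.

Let $g_j=\Prob(B_j\mid Y_J)/\Prob(B_j)$, and define $g_l$ in the same way. These are the densities, with respect to the uniform law, of the laws of $Y_J$ given $B_j$ and given $B_l$. By Pinsker's inequality and the triangle inequality, the total variation distance between these two laws is at most
\[ \sqrt{h_j(J)/2}+\sqrt{h_l(J)/2}\le\sqrt{h_j(J)+h_l(J)}\le1/2. \]
Thus $\E[\min\{g_j,g_l\}]\ge1/2$, and so $\E[g_jg_l]\ge\E[\min\{g_j,g_l\}^2]\ge1/4$.

Given $Y_J$, the events $B_j$ and $B_l$ depend on disjoint sets of bits, so they are conditionally independent. We conclude that
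\[ \Prob(B_j\cap B_l)=\Prob(B_j)\,\Prob(B_l)\,\E[g_jg_l]\ge\frac1{16k^2}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
We identify $\cA$ with $M$ independent uniform bits, one for each set of $\cD$. Let $\beta<1/(32k^2)$ be the probability that $\cA$ is exceptional, and let $\kappa=\E_\cA[\dev(\varphi,z+u_\cA)]$. We may assume that $\kappa\le M$.

\paragraph{Step 1: every set has a member who rarely wins.}
Fix $S\in\cD$, and write $\cA^+=\cA\cup\{S\}$ and $\cA^-=\cA\setminus\{S\}$. For $j\in S$, let $p_{S,j}$ be the probability that $j$ is the winner of $S$ at $z+u_{\cA^-}$. Let $B_j$ be the event
\[ \varphi_j\big(z+u_{(\cA^+)_j}\big)>\varphi_j\big(z+u_{(\cA^-)_j}\big). \]
It is determined by the bits in $I_j=\cD_j\setminus\{S\}$. The bit of a set $T\ne S$ lies in exactly $|S\cap T|\le k/(8\log(2k))$ of the sets $I_j$, $j\in S$.

The probabilities that $\cA^+$ is exceptional and that $\cA^-$ is exceptional add up to $2\beta$. If neither is exceptional, then $B_j$ holds exactly when $j$ is the winner. The winner is unique, so for distinct $j,l\in S$,
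\[ \Prob(B_j\cap B_l)\le2\beta<\frac1{16k^2}. \]
By Lemma~\ref{lem:overlap}, some $j\in S$ has $\Prob(B_j)<1/(2k)$. For this player,
\begin{equation}\label{eq:rare}
p_{S,j}\le\Prob(B_j)+2\beta\le\frac3{4k}.
\end{equation}

\paragraph{Step 2: the shortfalls add up.}
By the pigeonhole principle, there are a player $j$ and a family $\cD'\subseteq\cD_j$ of $d\ge M/n$ sets such that~\eqref{eq:rare} holds for all $S\in\cD'$. Let
\[ \xi(\cA)=\varphi_j(z+u_\cA)-SV_j(z+u_\cA), \]
so that $\E|\xi|\le\kappa$. Let $\sigma_S=1$ if $S\in\cA$ and $\sigma_S=-1$ otherwise, and put $W=\sum_{S\in\cD'}\sigma_S$. For $S\in\cD'$,
\[ \E[\xi\sigma_S]=\tfrac12\,\E\big[\xi(\cA\cup\{S\})-\xi(\cA\setminus\{S\})\big]=\tfrac12\Big(p_{S,j}-\frac1k\Big)\le-\frac1{8k}. \]
Summing over $\cD'$ and using $k\le n$, we get
\begin{equation}\label{eq:corr}
\E|\xi W|\ge\frac d{8n}.
\end{equation}

\paragraph{Step 3: the error is large.}
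Changing one bit changes $\xi$ by at most one, and $|\xi|\le\kappa$ at some point. So $|\xi|\le\kappa+M\le2^{n+1}$ everywhere. Also $|W|\le d$, and Hoeffding's inequality gives $\Prob(|W|>\sqrt{6nd})\le2\exp(-3n)$. Therefore
\[ \E|\xi W|\le\kappa\sqrt{6nd}+4d\cdot2^n\exp(-3n)\le\kappa\sqrt{6nd}+\frac d{16n}, \]
where the last step uses $n\ge3$. Together with~\eqref{eq:corr}, this yields
\[ \kappa\ge\frac{\sqrt d}{16n\sqrt{6n}}\ge\frac{\sqrt M}{16\sqrt6\,n^2}\ge\frac{\sqrt M}{40n^2}.\qedhere \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove a bound for an arbitrary sparse family.

\begin{proposition}\label{prop:family}
Let $\cD$ be a sparse family of $M\ge1$ sets. Every lottery that satisfies Object Monotonicity has deviation greater than $\sqrt M/(200n^2)$ at some game with at most $2n^2M^{3/2}$ objects, all with owner sets in $\cD$.
\end{proposition}

\begin{proof}
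Let $K=\sqrt M/(200n^2)$ and $L=\lceil n\sqrt M\rceil$, so that $nLM\le2n^2M^{3/2}$. Suppose that the deviation is at most $K$ at all the games in the statement.

Draw $\varphi$ from the lottery and, independently, $z$ as in~\eqref{eq:base}. Let $\beta(\varphi,z)$ be the fraction of families $\cA\subseteq\cD$ that are exceptional, and let $\kappa(\varphi,z)=\E_\cA[\dev(\varphi,z+u_\cA)]$. Lemma~\ref{lem:base} gives $\E\beta\le2nK/L$. Each game $z+u_\cA$ has at most $nLM$ objects, so $\E\kappa\le K$.

By Markov's inequality, each of the events $\beta>6nK/L$ and $\kappa>3K$ has probability at most $1/3$. So for some rule $\varphi$ that satisfies Object Monotonicity and some $z$, we have
\[ \beta\le\frac{6nK}L\le\frac3{100n^2}<\frac1{32k^2}\qquad\text{and}\qquad\kappa\le3K<\frac{\sqrt M}{40n^2}. \]
This contradicts Lemma~\ref{lem:cube}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
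Take $c$ from Lemma~\ref{lem:sparse}. Subfamilies of a sparse family are sparse, so there is a sparse family of every size $M\le m$.

For~(a), suppose first that $m<2n^2$. Then the claimed bound is below $1/2$, and every rule has deviation at least $1/2$ at $u_{\{1,2\}}$. Otherwise, let $M=\lfloor(m/(2n^2))^{2/3}\rfloor\ge1$. Proposition~\ref{prop:family} gives a game with at most $m$ objects at which the deviation exceeds
\[ \frac{\sqrt M}{200n^2}\ge\frac{(m/(2n^2))^{1/3}}{200\sqrt2\,n^2}\ge\frac{m^{1/3}}{400n^3}. \]
Taking $m=\lfloor2^{cn/\log^2n}\rfloor$ proves the first sentence of the theorem.

For~(b), take $M=m$ and $z=0$. Under Independence no family is exceptional, so Lemma~\ref{lem:cube} applies to every rule that the lottery chooses. Averaging over the lottery, we find an $\cA$ with $\E[\dev(\varphi,u_\cA)]\ge\sqrt m/(40n^2)$. The game $u_\cA$ has at most $m$ objects.
\end{proof}

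\section{Supplementary Materials for Section~\ref{sec:convex}}

Since $u_S\in\cC$, a rule that satisfies Project Monotonicity has a well-defined winner for every coalition at every game in $\cC$.

\begin{proof}[Proof of Lemma~\ref{lem:rainbow}]
For $l\in Q$, let $w_l=\sum_{h\in Q\setminus\{l\}}u_{T_h}-u_Q$. This game has values in $\mathbb{N}$, because $u_{T_h}\ge u_Q$. We check that it is convex. For the game $u_S$, the second difference in the definition of convexity is $1$ if $i,j\in S$ and $S\setminus\{i,j\}\subseteq R$, and it is $0$ otherwise. Every pair $\{i,j\}\subseteq Q$ lies in two of the four triples, and hence in some $T_h$ with $h\ne l$. Whenever the second difference of $u_Q$ is $1$, so is that of this $u_{T_h}$. Thus $w_l\in\cC$.

Suppose that $T_1,\dots,T_4$ have different winners $a_1,\dots,a_4$ at $v$, and let $a$ be the winner of $Q$ at $v$. Fix $l\in Q$, and let $v'=v+\sum_{h\ne l}u_{T_h}$. We have $\varphi(v')\ge\varphi(v)+e_{a_h}$ for each of the three indices $h\ne l$, and $v'(N)=v(N)+3$. Hence
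\[ \varphi(v')=\varphi(v)+\sum_{h\ne l}e_{a_h}. \]
But $v'=v+u_Q+w_l$, so also $\varphi(v')\ge\varphi(v)+e_a$. Therefore $a\in\{a_h:h\ne l\}$. This holds for every $l\in Q$, although these four sets have no common element.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $n\ge4$. For $x\in\mathbb{N}^4$, write $|x|=x_1+\dots+x_4$ and $v_x=\sum_{l\in Q}x_lu_{T_l}$. Define
\[ F_i(x)=\varphi_i(v_x)\quad(i=1,2,3),\qquad F_4(x)=\sum_{j\ge4}\varphi_j(v_x). \]
The map $F:\mathbb{N}^4\to\mathbb{N}^4$ is monotone, and $|F(x)|=|x|$.

If $x_i=0$, then player $i$ is an owner of every object, and $SV_i(v_x)=|x|/3$. Suppose that the claim fails for some $q$. Then
\begin{equation}\label{eq:boundary}
F_i(x)\ge\varphi_i(v_x)\ge q+1\qquad\text{whenever }|x|=4q+1\text{ and }x_i=0.
\end{equation}

Consider the simplex $\{x\in\mathbb{R}^4_{\ge0}:|x|=4q+1\}$ with its standard (Freudenthal--Kuhn) triangulation. The vertices of this triangulation are the integer points, and two vertices of one cell differ by at most one in each coordinate. We label the vertices by elements of $Q$, reading indices modulo $4$.
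\begin{itemize}[itemsep=1pt,topsep=3pt]
\item If $x$ has a zero coordinate, choose a label $i$ with $x_i=0$ and $x_{i+1}>0$.
\item Otherwise, choose a label $i$ with $F_i(x)\ge q+1$. One exists because $|F(x)|=4q+1$.
\end{itemize}
By~\eqref{eq:boundary}, every vertex $x$ with label $i$ has both $F_i(x)\ge q+1$ and $x_{i+1}>0$. The second property is Sperner's boundary condition, up to a cyclic renaming of the labels. So some cell has vertices $x^1,\dots,x^4$ with labels $1,\dots,4$.

Let $y$ and $\bar y$ be the coordinatewise minimum and maximum of these vertices. By monotonicity, $F_i(\bar y)\ge q+1$ for all $i$, so $|\bar y|\ge4q+4$. Hence $|y|\ge|\bar y|-4\ge4q$. The vertices are distinct, so $|y|<4q+1$. It follows that $|y|=4q$ and that $x^i=y+e_{\pi(i)}$ for a permutation $\pi$ of $Q$.

Now $F_i(y)\ge F_i(x^i)-1\ge q$ for all $i$, which forces $F(y)=(q,q,q,q)$. Thus adding an object owned by $T_{\pi(i)}$ to $v_y$ raises $F_i$. The four triples have different winners at $v_y$, contrary to Lemma~\ref{lem:rainbow}.

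\medskip
Now let $n=3$. Call the three pairs of players $P_0,P_1,P_2$, and put
\[ c_r(v)=\Delta_v(P_r)+\Big\lfloor\frac{\Delta_v(N)+r}3\Big\rfloor\qquad(r=0,1,2). \]
Give each player $i$ the amount $v(\{i\})$. In addition, for each $r$, give $\lceil c_r(v)/2\rceil$ to the smaller member of $P_r$ and $\lfloor c_r(v)/2\rfloor$ to the larger one. The three floors in the display add up to $\Delta_v(N)$, so the payoffs add up to $v(N)$.

If $w\in\cC$, convexity gives $\Delta_w(P_r)\ge\max\{0,-\Delta_w(N)\}$. Adding $w$ changes each floor in the display by at least $\min\{0,\Delta_w(N)\}$. Hence $c_r(v+w)\ge c_r(v)$. Since also $w(\{i\})\ge0$, Project Monotonicity holds. All payoffs in the zero game are zero, so payoffs are always non-negative.

Finally, $c_r(v)$ is within $2/3$ of $\Delta_v(P_r)+\Delta_v(N)/3$, and splitting the latter amounts equally would give the Shapley value. Each player is in two pairs, so the deviation is at most $2(1/3+1/2)<2$.
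\end{proof}

\section{Supplementary Materials for Section~\ref{sec:halves}}

We start with a local optimality property of the indivisible Shapley value.

\begin{lemma}\label{lem:local}
Let $x$ be the indivisible Shapley value of $v\in\cP$, and let $d=x-SV(v)$. If $i\ne j$ and $x-e_i+e_j$ is in the core of $v$, then $d_i-d_j\le1$, with equality only if $i<j$.
\end{lemma}

\begin{proof}
Suppose that $d_i-d_j\ge1$. Since $|d_i|,|d_j|<1$, we have $d_i>0>d_j$. So $x-e_i+e_j$ satisfies quota. As $x$ is lexicographically largest, $i$ precedes $j$ in the order of remainders. These remainders are $1-d_i$ and $-d_j$, and by assumption $1-d_i\le-d_j$. Hence they are equal, and the tie was broken in favor of $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:owner}]
Let $x$ and $x'$ be the indivisible Shapley values of $v$ and $v'=v+u_S$. Put $d=x-SV(v)$ and $d'=x'-SV(v')$. Suppose that $x'_i<x_i$ for some $i\in S$.

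Take allocations $X$ and $X'$ with bundle sizes $x$ and $x'$. Let $y\le x'$ list the bundle sizes of $X'$ without the new object. For each old object, draw an arc from its holder in $X$ to its holder in $X'$. At each player $l$, the outdegree minus the indegree is $x_l-y_l$, and this is positive at $i$. No arc leaves the set of players reachable from $i$, so these differences have a non-positive sum over that set. Hence there is a directed path from $i$ to a player $j$ with $x_j<y_j\le x'_j$.

Both ends of an arc own the corresponding object. Passing the objects forward along the path in $X$ shows that $x-e_i+e_j$ is in the core of $v$. Passing them backward in $X'$ shows that $x'-e_j+e_i$ is in the core of $v'$. By Lemma~\ref{lem:local}, $d_i-d_j\le1$ and $d'_j-d'_i\le1$, and at least one of these inequalities is strict. However,
\[ (d_i-d_j)+(d'_j-d'_i)=(x_i-x'_i)+(x'_j-x_j)+SV_i(u_S)-SV_j(u_S)\ge2, \]
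because $SV_i(u_S)=1/|S|\ge SV_j(u_S)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outsider}]
Formula~\eqref{eq:debts} for $\psi_i$ involves only the dividends of coalitions that contain $i$, so Independence holds. Without its $n-1$ floors, the formula gives $SV_i(v)$. So the deviation is at most $n-1$.

Next, fix $i$ and consider the objects whose smallest owner is $i$. For any $J\subseteq\{i+1,\dots,n\}$, the number of these objects with an owner in $J$ is at least
\[ \sum_{S:\ \min S=i}\Delta_v(S)\frac{|S\cap J|}{|S|}=\sum_{j\in J}f_{ij}(v). \]
By Hall's theorem, we can give each $j>i$ exactly $\lfloor f_{ij}(v)\rfloor$ of these objects, all owned by $j$. Player $i$ keeps the rest. Doing this for every $i$ gives an allocation with bundle sizes $\psi(v)$. So $\psi$ is a rule and selects from the core.

For the lower bound, let $\varphi$ satisfy Outsider Monotonicity and have finite deviation $K$. Let $\cD$ consist of all pairs of players, and take $L>2nK\cdot2^{|\cD|}$. By Lemma~\ref{lem:base} and a union bound, there is a base game $z$ for which no $\cA\subseteq\cD$ is exceptional.

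Fix $S=\{i,j\}$, and let
\[ \delta_l(\cA)=\varphi_l(z+u_{\cA\cup\{S\}})-\varphi_l(z+u_{\cA\setminus\{S\}}). \]
Since no family is exceptional, $\delta_l=0$ for $l\notin S$, and hence $\delta_i+\delta_j=1$. For the same reason, $\delta_i$ depends only on $\cA\cap(\cD_i\setminus\{S\})$, and $\delta_j$ depends only on $\cA\cap(\cD_j\setminus\{S\})$. The families $\cD_i\setminus\{S\}$ and $\cD_j\setminus\{S\}$ are disjoint, so $\delta_i$ and $\delta_j$ are integer constants.

It follows that $\varphi_i(z+u_\cA)-SV_i(z+u_\cA)$ is an affine function of the indicators of the $n-1$ pairs that contain $i$. Each coefficient is an integer minus $1/2$. So the maximum and the minimum of this function differ by at least $(n-1)/2$, and $K\ge(n-1)/4$.
\end{proof}

\end{document}
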